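# Critical Weakness Parameters for Orthogonal Matching Pursuits That Are Stopped Late

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under restricted isometry conditions, Weak Orthogonal Matching Pursuit is stable and robust for every weakness parameter $\rho$, provided it is stopped in time. We ask what happens when it keeps running on a Gaussian matrix, past the order at which these conditions can hold. Two different thresholds appear. Robustness to measurement errors persists if and only if $\rho>1/\sqrt2$, and we determine the noise amplification at and below this value up to constant factors. Stability under sparsity defects persists for the classical and Pure Orthogonal Matching Pursuits, but fails exponentially fast for every $\rho<1$ when the matrix is wide enough.

## 1 Introduction and Main Results

We study the recovery of a vector $\mathbf x\in\mathbb R^N$ that is $s$-sparse, or nearly so, from $m\ll N$ inaccurate measurements $\mathbf y=A\mathbf x+\mathbf e$. The columns of $A$ are denoted by $\mathbf a_1,\dots,\mathbf a_N$, its restricted isometry constants by $\delta_s$, and the $\ell_p$-distance from $\mathbf x$ to the $s$-sparse vectors by $\sigma_s(\mathbf x)_p$. Following Foucart [5], we work with the scheme below.

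> **Generic Orthogonal Matching Pursuit**
>
> *Start:* $S^0=\emptyset$ and $\mathbf x^0=0$.
>
> *Step $n\ge0$:* select an index $j^{n+1}$ and put
> $$S^{n+1}=S^n\cup\{j^{n+1}\},\qquad \mathbf x^{n+1}=\operatorname{argmin}\{\|\mathbf y-A\mathbf z\|_2:\ \operatorname{supp}(\mathbf z)\subseteq S^{n+1}\}.$$

We write $\mathbf r^n:=\mathbf y-A\mathbf x^n$ and $V_n:=\operatorname{span}\{\mathbf a_j,\ j\in S^n\}$. If the residual vanishes, the sequence $(\mathbf x^n)$ is continued as a constant. For $0<\rho\le1$, a *$\rho$-weak run* is any execution in which

$$|\langle \mathbf a_{j^{n+1}},\mathbf r^n\rangle|\ge\rho\max_j|\langle \mathbf a_j,\mathbf r^n\rangle|.\tag{1}$$

The case $\rho=1$ is the classical Orthogonal Matching Pursuit (OMP). A *pure run* maximizes $|\langle \mathbf a_j,\mathbf r^n\rangle|/\operatorname{dist}(\mathbf a_j,V_n)$ over the columns outside $V_n$. This is the Pure OMP of [5], also called Orthogonal Least Squares.

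Extending a theorem of Zhang [18], Foucart proved that, for normalized columns and $r=\lceil3/\rho^2\rceil$, the condition $\delta_{(2+6r)s}\le1/6$ makes every $\rho$-weak run satisfy

$$\|\mathbf x-\mathbf x^{n}\|_2\le \frac{C}{\sqrt s}\,\sigma_s(\mathbf x)_1+D\|\mathbf e\|_2,\qquad n=4rs.\tag{2}$$

The first term expresses stability and the second robustness. Cohen, Dahmen, and DeVore [4] gave a simpler proof of the underlying residual estimate. For OMP, Wang and Shim [15] reduced the number of iterations, and Xu [17] obtained instance optimality in probability in the sense of [3], where the first term becomes $C\sigma_s(\mathbf x)_2$. In this theory $\rho$ only affects constants.

These arguments control $\mathbf x^n$ through the restricted isometry property (RIP) of order at least $n$, so they are confined to $n\lesssim m/\ln(N/m)$. We ask the following question.

*For which $\rho$ do stability and robustness survive if the algorithm is stopped later?*

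For $\ell_1$-minimization with Gaussian matrices, Wojtaszczyk [16] showed that both properties survive even when the noise is fitted exactly. Related work on greedy algorithms treats early stopping rules [11], lower bounds on the cost of fitting noise [10], and the effect of noise on weak greedy approximants in the ambient norm [12]. We are not aware of earlier results on the role of $\rho$ in the coefficient error of late iterates.

From now on, $A$ has independent $\mathcal N(0,1/m)$ entries, and we put

$$L:=\ln(N/m),\qquad t_n:=\frac{nL}{m},\qquad \Phi_\rho(t):=1+\int_0^te^{(1-2\rho^2)u}\,du.$$

Thus the RIP range is $t_n\lesssim1$, while $n=m/\sqrt L$ corresponds to $t_n=\sqrt L$. We always assume that

$$L\ge L_0\qquad\text{and}\qquad(\ln N)^3\le m.\tag{3}$$

The large constant $L_0$, the integer $\kappa\ge2$, and the constants $C,c>0$ depend only on $\rho$ unless stated otherwise. The values of $C$ and $c$ may change from line to line. The vectors $\mathbf x$ and $\mathbf e$ are fixed before $A$ is drawn, but the choices made in a run may depend on everything.

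The first two theorems locate the threshold for robustness.

**Theorem 1.** *Let $0<\rho\le1$ and $1\le s\le cm/L$. Fix an $s$-sparse $\mathbf x\in\mathbb R^N$ and $\mathbf e\in\mathbb R^m$. With probability at least $1-1/N$, every $\rho$-weak run satisfies*

$$\|\mathbf x-\mathbf x^n\|_2\le C\,\Phi_\rho(t_n)\,\|\mathbf e\|_2\qquad\text{for }\kappa s\le n\le m/\sqrt L.\tag{4}$$

*If $\rho>1/\sqrt2$ and $0<\theta<1-1/(2\rho^2)$, then also, with $C$ and $L_0$ depending on $\rho$ and $\theta$,*

$$\|\mathbf x-\mathbf x^n\|_2\le C\|\mathbf e\|_2\qquad\text{for }\kappa s\le n\le\theta m.\tag{5}$$

*The estimates for $\rho=1$ hold for pure runs as well.*

**Theorem 2.** *Let $0<\rho\le1/\sqrt2$, let $\mathbf x=0$, and fix $\mathbf e\ne0$. With probability at least $1-1/L$, there is a $\rho$-weak run with*

$$\|\mathbf x-\mathbf x^n\|_\infty\ge c\,\Phi_\rho(t_n)\,\|\mathbf e\|_2\qquad\text{for }m/L\le n\le m/\sqrt L.$$

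So the worst noise amplification has exact order $e^{(1-2\rho^2)t_n}$ for $\rho<1/\sqrt2$ and exact order $t_n$ for $\rho=1/\sqrt2$. For $\rho>1/\sqrt2$, it stays bounded during a number of iterations proportional to $m$. The next two theorems show that the threshold for stability is $\rho=1$.

**Theorem 3.** *Let $0<\rho\le1$ and $1\le s\le cm/L$. Fix any $\mathbf x\in\mathbb R^N$ and $\mathbf e\in\mathbb R^m$. With probability at least $1-1/N$, every $\rho$-weak run satisfies*

$$\|\mathbf x-\mathbf x^n\|_2\le C\,e^{(1-\rho^2)t_n}\big(\sigma_s(\mathbf x)_2+\|\mathbf e\|_2\big)\qquad\text{for }\kappa s\le n\le m/\sqrt L.$$

*The estimate for $\rho=1$, in which the exponential factor disappears, holds for pure runs as well.*

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\rho<1$ and $N\ge m^\gamma$, where $\gamma$ is large enough in terms of $\rho$. There is a nonzero $\mathbf x\in\mathbb R^N$, depending only on $m,N,\rho$, such that, with probability at least $1-1/m$, some $\rho$-weak run on the exact data $\mathbf y=A\mathbf x$ satisfies*

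$$\|\mathbf x-\mathbf x^n\|_\infty\ge c\,e^{c_0(1-\rho^2)t_n}\|\mathbf x\|_2\qquad\text{for }m/L\le n\le m/\sqrt L.$$

The exponent in Theorem 3 is therefore optimal up to an absolute factor. The vector in Theorem 4 also obeys $\|\mathbf x\|_1\le3\sqrt{m/L}\,\|\mathbf x\|_2$, so stability in the form (2) fails too when $s$ is proportional to $m/L$.

Here is an informal reason for the value $1/\sqrt2$. The projections of the columns onto a plane fill a disc of radius about $\sqrt{2L/m}$. Condition (1) uses a fraction $\rho^2$ of the squared radius, and the residual decays like $e^{-\rho^2t_n}$. The remaining fraction can be used to make the selected columns ill-conditioned, at the rate $e^{(1-\rho^2)t_n}$. The coefficients move at a speed given by the product of these two quantities.

Theorems 1 and 3 are proved in Section 2. Theorems 2 and 4 are proved in Sections 3 and 4.

## 2 Error Bounds beyond the RIP Range

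We obtain Theorems 1 and 3 by comparing the decay of the residual with the decay of the smallest singular values of submatrices of $A$. Both are needed with the exact constant in the exponent.

Let $\mathbf g_j:=\sqrt m\,\mathbf a_j$, a standard Gaussian vector, and write $\hat{\mathbf v}:=\mathbf v/\|\mathbf v\|_2$. For step $n$ of a run, we set

$$\alpha_n:=\langle\mathbf g_{j^{n+1}},\hat{\mathbf r}^n\rangle,\qquad d_n:=\operatorname{dist}(\mathbf g_{j^{n+1}},V_n).$$

The identity of [5, Theorem 1], which is unaffected by rescaling the columns, reads

$$\|\mathbf r^{n+1}\|_2^2=\|\mathbf r^n\|_2^2\,\big(1-\alpha_n^2/d_n^2\big).\tag{6}$$

We also use the bound $\mathbb P(|\chi^2_k-k|>2\sqrt{ku}+2u)\le2e^{-u}$ from [9]. With $u=4\ln N$ and (3), it gives

$$\mathbb P\big(|\chi_k^2-k|>5m/L\big)\le2N^{-4}\qquad\text{for }k\le m.\tag{7}$$

Finally, we set

$$\tau:=\sqrt{2L-6\ln L}.$$

The first lemma is a two-dimensional relative of the quotient property used in [16].

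**Lemma 5.** *With probability at least $1-e^{-m}$, for all orthonormal $\mathbf u,\mathbf v\in\mathbb R^m$ and all $a,b\ge0$ with $a^2+b^2\le\tau^2$, there is an index $j>m$ such that*

$$a\le\langle\mathbf g_j,\mathbf u\rangle\le a+L^{-1/2},\qquad b\le\langle\mathbf g_j,\mathbf v\rangle\le b+L^{-1/2}.$$

*Proof.* These inequalities define an intersection of four half-spaces. Since $(a+b)L^{-1/2}\le2$, its Gaussian measure exceeds

$$p:=\frac{e^{-\tau^2/2-3}}{2\pi L}=\frac{L^2m}{2\pi e^3N}.$$

Intersections of four half-spaces of $\mathbb R^m$ form a class of VC dimension $D\le Cm$, see [1]. The $\varepsilon$-net theorem [1, 8] states that $Cp^{-1}(D\ln(2/p)+u)$ independent samples hit all members of measure greater than $p$, with probability at least $1-e^{-u}$. For $u=m$, this number is at most $CN/L\le N-m$. $\square$

The next lemma gives the decay of the residual. For $\rho=1$, the rate is that of the Gaussian distortion-rate function. Venkataramanan, Sarkar, and Tatikonda [14] showed that a related greedy encoder attains this rate.

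**Lemma 6.** *Let $1\le s\le cm/L$. With probability at least $1-N^{-2}$, for every $\mathbf y$, every $\rho$-weak run, and every $n\ge\kappa s$,*

$$\|\mathbf r^n\|_2\le C\exp\Big(-\rho^2\Big(1-\frac{4\ln L}{L}\Big)t_n\Big)\min_{\mathbf z\ s\text{-sparse}}\|\mathbf y-A\mathbf z\|_2.$$

*The estimate for $\rho=1$ also holds for pure runs.*

*Proof.* By [4, Theorem 1.1] (see also [5, Theorem 3]), there are $\kappa\ge2$, $0<\delta^*\le1/2$, and $C$, depending only on $\rho$, with the following property. For a matrix with normalized columns and $\delta_{(\kappa+1)s}\le\delta^*$, the residual after $\kappa s$ steps of a $(\rho/2)$-weak run is at most $C$ times the error of best $s$-term approximation of $\mathbf y$.

We choose $c\le1/\kappa$ so small that $A$ has $\delta_{(\kappa+1)s}\le\delta^*/2$ except with probability exponentially small in $m$, see [6, Theorem 9.2]. By (7), we may assume that $|\|\mathbf a_j\|_2^2-1|\le5/L$ for all $j$. We also assume the conclusion of Lemma 5. By (3), the total exceptional probability is at most $N^{-2}$.

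After normalization of the columns, the matrix has $\delta_{(\kappa+1)s}\le\delta^*$, and a $\rho$-weak run becomes a $(\rho/2)$-weak run with the same residuals. The first $\kappa s$ steps of a pure run become $(1/2)$-weak, because the distance from an unselected normalized column to $V_n$ lies in $[\sqrt{1-\delta^*},1]$ (compare [5, Theorem 2]). Since $t_{\kappa s}\le1$, this proves the lemma for $n=\kappa s$.

At each later step, Lemma 5 provides an index $j$ with $\langle\mathbf g_j,\hat{\mathbf r}^n\rangle\ge\tau$. Hence, for weak runs and also for pure runs with $\rho=1$,

$$\frac{\alpha_n^2}{d_n^2}\ge\frac{\rho^2\tau^2}{m(1+5/L)}\ge\frac{2\rho^2L}{m}\Big(1-\frac{4\ln L}{L}\Big).$$

It remains to iterate (6). $\square$

The following lemma replaces the RIP. Its second inequality says that a set of columns which approximates a fixed vector well cannot also be very ill-conditioned. This is the source of the factor $2$ in $1-2\rho^2$.

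**Lemma 7.** *Fix $\mathbf x$ and $\mathbf e$. With probability at least $1-2e^{-m}$, for every index set $S$ of cardinality $2\le k\le2m/3$ and every $\mathbf z$ supported on $S$,*

$$\|\mathbf x-\mathbf z\|_2\le Ce^{kL/(m-k)}\,\|A(\mathbf x-\mathbf z)+\mathbf e\|_2,\tag{8}$$

$$\|\mathbf z\|_2\,\|\mathbf e\|_2\le Ce^{kL/(m-k)}\,\|A\mathbf z\|_2\,\operatorname{dist}(\mathbf e,\operatorname{ran}A_S).\tag{9}$$

*Proof.* For an $m'\times k'$ standard Gaussian matrix $G$ with $m'\ge k'\ge2$ and $q:=m'-k'+1$, one has $\mathbb P(\sigma_{\min}(G)\le u)\le(e\sqrt{m'}\,u/q)^q$, see [2] or [7, Proposition A.3]. If $m'\le m$ and $q\ge m/4$, this implies

$$\mathbb P\big(\sigma_{\min}(G/\sqrt m)\le u\big)\le(11u)^q.\tag{10}$$

Put $p:=m-k-1\ge m/4$ and $u_k:=c_1\binom Nk^{-1/p}$, where $c_1$ is a small absolute constant. From $\ln\binom Nk\le kL+k\ln(em/k)\le kL+m$, we obtain

$$1/u_k\le Ce^{kL/(m-k)}.$$

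For (8), fix $S$ and a $(k+1)$-dimensional subspace $W$ containing $\mathbf x$ and all vectors supported on $S$. Fix also an $(m-1)\times m$ matrix $Q$ with orthonormal rows and $Q\mathbf e=0$. Then

$$\|A(\mathbf x-\mathbf z)+\mathbf e\|_2\ge\|QA(\mathbf x-\mathbf z)\|_2\ge\sigma_{\min}(QA|_W)\,\|\mathbf x-\mathbf z\|_2.$$

By (10) with $q=p$, this singular value is at most $u_k$ with probability at most $(11c_1)^p/\binom Nk$. The sum over $S$ and $k$ is at most $e^{-m}$ when $c_1$ is small.

For (9), assume that $\mathbf e\ne0$, and put $X:=\sigma_{\min}(A_S)$ and $Y:=\operatorname{dist}(\hat{\mathbf e},\operatorname{ran}A_S)$. Multiplying $A_S$ on the left by an independent uniformly random orthogonal matrix changes neither its law nor $X$. Therefore $X$ and $Y$ are independent, and $Y^2$ has the beta distribution with parameters $(m-k)/2$ and $k/2$. Integrating (10) with $q=p+2$ gives

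$$\mathbb E X^{-p}\le11^p(1+p/2).$$

Restricting the beta integral in the denominator to $[1/4,3/4]$, we also find

$$\mathbb E Y^{-p}=\frac{B(1/2,k/2)}{B((m-k)/2,k/2)}\le2^{m+2}.$$

Markov's inequality now yields $\mathbb P(XY\le u_k)\le C_1^m c_1^p/\binom Nk$ for an absolute constant $C_1$. The sum over $S$ and $k$ is again at most $e^{-m}$ when $c_1$ is small, and $XY>u_k$ implies (9). $\square$

*Proof of Theorem 3.* Let $T$ index $s$ largest entries of $\mathbf x$ in absolute value. By (7), with probability at least $1-1/N$, the conclusions of Lemmas 6 and 7 hold together with

$$\|\mathbf y-A\mathbf x_T\|_2\le2\sigma_s(\mathbf x)_2+\|\mathbf e\|_2.$$

For $n\le m/\sqrt L$, we have

$$\frac{nL}{m-n}\le t_n+2,\qquad \frac{\ln L}{L}\,t_n\le1.\tag{11}$$

Applying (8) to $\mathbf z=\mathbf x^n$ and a set $S\supseteq S^n$ of cardinality $n$, and then Lemma 6, we get

$$\|\mathbf x-\mathbf x^n\|_2\le Ce^{t_n}\|\mathbf r^n\|_2\le Ce^{(1-\rho^2)t_n}\big(\sigma_s(\mathbf x)_2+\|\mathbf e\|_2\big).\qquad\square$$

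*Proof of Theorem 1.* We work on the same event. Since $\mathbf x$ is $s$-sparse and $t_{\kappa s}\le1$, Theorem 3 gives $\|\mathbf x-\mathbf x^{\kappa s}\|_2\le C\|\mathbf e\|_2$. This settles the case $\mathbf e=0$, so we assume $\mathbf e\ne0$.

Let $\kappa s\le k\le k'\le\min\{k+m/L,\,m/2\}$, and choose $S\supseteq S^{k'}\cup\operatorname{supp}(\mathbf x)$ of cardinality $k'+s\le 2m/3$. The vector $A(\mathbf x^{k'}-\mathbf x^k)$ is an orthogonal projection of $\mathbf r^k$, and $\mathbf r^k-\mathbf e\in\operatorname{ran}A_S$. Thus

$$\|A(\mathbf x^{k'}-\mathbf x^k)\|_2\le\|\mathbf r^k\|_2,\qquad\operatorname{dist}(\mathbf e,\operatorname{ran}A_S)\le\|\mathbf r^k\|_2.$$

The derivative of $u\mapsto uL/(m-u)$ is at most $9L/m$ on $[0,2m/3]$, and $k'+s-k\le2m/L$. Hence (9) and Lemma 6 give

$$\|\mathbf x^{k'}-\mathbf x^k\|_2\le Ce^{kL/(m-k)}\frac{\|\mathbf r^k\|_2^2}{\|\mathbf e\|_2}\le C\exp\Big(\Big[\frac1{1-k/m}-2\rho^2+\frac{8\ln L}L\Big]t_k\Big)\|\mathbf e\|_2.\tag{12}$$

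We cut the interval from $\kappa s$ to $n$ at the points $k=\kappa s+i\lfloor m/L\rfloor$, $i\ge0$, and add the estimates (12). Consecutive values of $t_k$ differ by an amount between $1/2$ and $1$.

If $n\le m/\sqrt L$, then (11) bounds each term by $Ce^{(1-2\rho^2)t_k}\|\mathbf e\|_2$, and comparison with an integral gives (4). If $n\le\theta m$ and $1/(1-\theta)<2\rho^2$, then the bracket in (12) is below a negative constant once $L_0$ is large. The sum is then bounded by a geometric series, which gives (5). $\square$

## 3 Loss of Robustness for $\rho\le1/\sqrt2$

Here we prove Theorem 2. We first describe three tools that also serve in Section 4.

Both constructions make the coefficient of the first selected column grow. For $n\ge1$, let the *dual vector* $\mathbf w^n\in V_n$ be defined by $\langle\mathbf w^n,\mathbf a_{j^1}\rangle=1$ and $\langle\mathbf w^n,\mathbf a_j\rangle=0$ for $j\in S^n\setminus\{j^1\}$. It is orthogonal to $\mathbf r^n$. We put

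$$E_n:=x^n_{j^1}=\langle\mathbf w^n,\mathbf y\rangle,\qquad P_n:=\|\mathbf w^n\|_2\|\mathbf r^n\|_2,\qquad\beta_n:=\langle\mathbf g_{j^{n+1}},\hat{\mathbf w}^n\rangle.$$

Initially, $\|\mathbf w^1\|_2=\sqrt m/d_0$ and $E_1=\sqrt m\,\alpha_0/d_0^2$. In both constructions $x_{j^1}=0$, so that $\|\mathbf x-\mathbf x^n\|_\infty\ge E_n$.

**Lemma 8.** *If step $n\ge1$ selects a column outside $V_n$, then $\mathbf w^{n+1}-\mathbf w^n\perp V_n$ and*

$$\|\mathbf w^{n+1}\|_2^2=\|\mathbf w^n\|_2^2\Big(1+\frac{\beta_n^2}{d_n^2}\Big),\qquad E_{n+1}=E_n-P_n\frac{\alpha_n\beta_n}{d_n^2}.\tag{13}$$

*Proof.* Let $\mathbf g:=\mathbf g_{j^{n+1}}$, and let $\mathbf q$ be the normalized projection of $\mathbf g$ onto $V_n^\perp$. Then $\langle\mathbf q,\mathbf g\rangle=d_n$ and $\langle\mathbf q,\mathbf y\rangle=\langle\mathbf g,\mathbf r^n\rangle/d_n$. The vector $\mathbf w^n-\langle\mathbf w^n,\mathbf g\rangle\mathbf q/d_n$ has the defining properties of $\mathbf w^{n+1}$. Its squared norm and its inner product with $\mathbf y$ give (13). $\square$

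The second tool is a way of selecting indices. Given $a,b>0$ with $a^2+b^2\le\tau^2$, an *$(a,b)$-step* selects the smallest $j>m$ such that

$$a\le\langle\mathbf g_j,\hat{\mathbf r}^n\rangle\le a+L^{-1/2},\qquad b\le-\langle\mathbf g_j,\hat{\mathbf w}^n\rangle\le b+L^{-1/2}.$$

The second condition is dropped when $n=0$. On the event of Lemma 5, such an index always exists. For $n\ge1$, the step increases $E_n$ by at least $P_n\,ab/d_n^2$.

The third tool is a comparison with auxiliary runs, in the spirit of Tropp and Gilbert [13]. For $j\notin\operatorname{supp}(\mathbf x)$, the *run without $j$* follows the same selection rule with column $j$ withdrawn. Any run is halted if the rule cannot be applied. The run without $j$ is independent of $\mathbf g_j$. For both rules used below, it agrees with the actual run up to time $n$ whenever $j\notin S^n$.

The squared distance from $\mathbf g_j$ to the $n$th space of the run without $j$ is a $\chi^2_{m-n}$ variable. By (7) and a union bound, with probability at least $1-2N^{-2}$,

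$$|d_n^2-m|\le2m/\sqrt L\quad\text{at every step }n\le m/\sqrt L\text{ with }j^{n+1}\notin\operatorname{supp}(\mathbf x).\tag{14}$$

*Proof of Theorem 2.* We normalize $\|\mathbf e\|_2=1$ and set

$$\tau_+:=\sqrt{2L+12\ln L},\qquad a:=\rho\tau_+,\qquad b:=\sqrt{\tau^2-a^2}.$$

Since $\rho^2\le1/2$, we have $b^2\ge L/2$ and $ab\ge\rho L$.

The selection rule is as follows. If $n=0$ or $\max_j|\langle\mathbf g_j,\hat{\mathbf r}^n\rangle|>\tau_+$, we select the smallest maximizing index and call the step *greedy*. Otherwise we make an $(a,b)$-step. Condition (1) holds in both cases.

We first show that greedy steps have little effect. Let $Z_j$ be the maximum of $|\langle\mathbf g_j,\hat{\mathbf v}\rangle|$ over those residuals and dual vectors $\mathbf v$ of the run without $j$ that satisfy $e^{-L}\le\|\mathbf v\|_2\le e^L$. Any two residuals of a run satisfy

$$\langle\mathbf v,\mathbf v'\rangle=\min\{\|\mathbf v\|_2^2,\|\mathbf v'\|_2^2\},$$

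and so do any two dual vectors, by Lemma 8. Conditionally on the run without $j$, each of the two families $\langle\mathbf g_j,\mathbf v\rangle$ is therefore distributed as a Brownian motion $B$ sampled at the times $\|\mathbf v\|_2^2$.

For $z\ge1$, we cover $[e^{-2L},e^{2L}]$ by at most $CLz^2$ intervals $[u,(1+z^{-2})u]$. For each of them, the reflection principle gives

$$\mathbb P\Big(\sup_{u'\le(1+z^{-2})u}|B(u')|>z\sqrt u\Big)\le2\exp\Big(-\frac{z^2}{2(1+z^{-2})}\Big)\le4e^{-z^2/2}.$$

Hence $\mathbb P(Z_j>z)\le CLz^2e^{-z^2/2}$, and integration yields

$$\mathbb E\big[Z_j^2\,\mathbf 1_{\{Z_j>\tau_+\}}\big]\le CL\tau_+^4e^{-\tau_+^2/2}\le\frac{Cm}{NL^3}.$$

By Markov's inequality, with probability at least $1-C/L^2$,

$$\sum_{j:\ Z_j>\tau_+}Z_j^2\le m/L.\tag{15}$$

From now on we assume (14), (15), and the conclusion of Lemma 5. Together they have probability at least $1-1/L$.

For the first step, $\alpha_0^2\le Z_{j^1}^2\le\max\{\tau_+^2,m/L\}=m/L$. Thus $\|\mathbf r^1\|_2$ and $\|\mathbf w^1\|_2$ lie in $[1/2,2]$, and $|E_1|\le2/\sqrt L$. We claim that, with absolute implied constants,

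$$\ln\|\mathbf r^n\|_2=-\rho^2t_n+O(1),\qquad\ln\|\mathbf w^n\|_2=(1-\rho^2)t_n+O(1)\tag{16}$$

for $1\le n\le m/\sqrt L$.

Suppose inductively that the norms of $\mathbf r^k$ and $\mathbf w^k$ lie in $[e^{-L},e^L]$ for $1\le k<n$. Let $\mathcal G$ be the set of greedy steps among $1,\dots,n-1$. A step $k\in\mathcal G$ selecting $j$ satisfies $\tau_+<|\alpha_k|\le Z_j$ and $|\beta_k|\le Z_j$. No index is selected twice, so (15) implies

$$\sum_{k\in\mathcal G}(\alpha_k^2+\beta_k^2)\le2m/L,\qquad\operatorname{card}(\mathcal G)\le m/L^2.\tag{17}$$

By (14), every $(a,b)$-step satisfies

$$\frac{\alpha_k^2}{d_k^2}=\frac{2\rho^2L}m+O\Big(\frac{\sqrt L}m\Big),\qquad\frac{\beta_k^2}{d_k^2}=\frac{2(1-\rho^2)L}m+O\Big(\frac{\sqrt L}m\Big).$$

We take logarithms in (6) and in the first identity of (13), and sum over $k$. Using (17) and $n\sqrt L/m\le1$, we obtain (16). Since $t_n\le\sqrt L$, the norms at time $n$ lie again in $[e^{-L},e^L]$, and the induction continues.

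Put $\lambda:=1-2\rho^2\in[0,1]$. By (16), $P_k$ is comparable to $e^{\lambda t_k}$. Each $(a,b)$-step thus increases $E_k$ by at least $c\,e^{\lambda t_k}L/m$. By (13) and (17), the steps in $\mathcal G$ change it by at most $Ce^{\lambda t_n}/L$ in total. Consequently,

$$E_n\ge c\sum_{1\le k<n,\ k\notin\mathcal G}\frac Lm\,e^{\lambda t_k}-\frac{Ce^{\lambda t_n}}{\sqrt L}\ \ge\ c\int_0^{t_n}e^{\lambda u}\,du-\frac{Ce^{\lambda t_n}}{\sqrt L}.$$

For $t_n\ge1$, the integral is at least $\max\{1,e^{\lambda t_n-1}\}$. The last term is therefore absorbed when $L_0$ is large, and $E_n\ge c\,\Phi_\rho(t_n)$. $\square$

## 4 Loss of Stability for $\rho<1$

It remains to prove Theorem 4. When $\rho$ is close to $1$, admissible $(a,b)$-steps have $b<a$, so they shrink $P_n$ and cannot sustain the growth of $E_n$ by themselves. We interleave them with occasional selections from the support of $\mathbf x$. These keep $P_n$ above a fixed multiple of $E_n$.

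*Proof of Theorem 4.* Let $\varepsilon:=\min\{1-\rho,1/10\}$, so that $\varepsilon\ge(1-\rho^2)/10$. It is enough to construct a $(1-\varepsilon)$-weak run. In this proof, $o(1)$ denotes a quantity that becomes arbitrarily small, uniformly in all indices, when $L_0$ and $\gamma$ are large in terms of $\varepsilon$. In particular, $\ln m\le L/(\gamma-1)=o(\tau^2)$. We set

$$a:=\Big(1-\frac\varepsilon2\Big)\tau,\qquad b:=\frac{\sqrt\varepsilon}2\,\tau,\qquad h:=\frac{\tau^2}m,\qquad K:=\frac{56^2}\varepsilon,\qquad\omega:=Kh.$$

Then $a^2+b^2\le\tau^2$, $h=(2+o(1))L/m$, and $\omega=o(1)$.

**The vector.** With $k:=\lceil1/h-1/\omega\rceil\le1/h$, define

$$x_i:=1\quad(i\le k),\qquad x_i:=(1-\omega)^{(i-k)/2}\quad(k<i\le m),\qquad x_i:=0\quad(i>m).$$

For $i\le m$, put

$$\eta_i^2:=\sum_{\ell\ge i}x_\ell^2,\qquad p_i:=x_i/\eta_i^2,\qquad q_i:=x_i^2/\eta_i^2.$$

Since $(1-\omega)^{m/2}=o(1)$, we have $\|\mathbf x\|_2^2=\eta_1^2=(1+o(1))/h$. Also $\|\mathbf x\|_1\le k+2/\omega\le2/h$, which gives the $\ell_1$-bound stated after the theorem.

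The numbers $q_1,\dots,q_k$ increase from $(1+o(1))h$, and $\omega\le q_i\le2\omega$ for $k\le i\le m/2$. From the identity $p_{i+1}/p_i=(x_{i+1}/x_i)/(1-q_i)$, we deduce, for $i\le m/2$,

$$(1-o(1))h\le\ln\frac{p_{i+1}}{p_i}\le3\omega,\qquad\text{and}\qquad\ln\frac{p_{i+1}}{p_i}\ge\frac\omega2\quad\text{if }i\ge k.\tag{18}$$

**The rule.** At time $n$, let $i=i(n)$ be the smallest index not yet selected, and put

$$\mu_n:=\sqrt m\,p_i\,\|\mathbf r^n\|_2.$$

If $\mu_n>a$, we make an $(a,b)$-step, which selects an index larger than $m$. Otherwise we select $i$ and speak of a *signal step*. We only consider $n\le m/\sqrt L$, so $i\le m/2$.

**The good event.** We assume the conclusion of Lemma 5 and (14). A union bound over the runs without $j$ shows that, except with probability $2/m^2$,

$$|\langle\mathbf g_j,\hat{\mathbf r}^n\rangle|\le\sqrt{2\ln N+6\ln m}=(1+o(1))\tau\qquad\text{for all }j>m\text{ and all }n.\tag{19}$$

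Here the columns already selected have zero correlation with the residual.

For $i\le\ell\le m$, define

$$\mathbf f_i:=\sum_{j\ge i}x_j\mathbf g_j,\qquad\boldsymbol\xi_{i,\ell}:=\mathbf g_\ell-\frac{x_\ell}{\eta_i^2}\,\mathbf f_i.$$

The vector $\boldsymbol\xi_{i,\ell}$ is centered Gaussian with covariance $(1-x_\ell^2/\eta_i^2)I$. It is independent of the $\sigma$-field $\mathcal F_i$ generated by $\mathbf f_i$ and the columns $\mathbf g_j$ with $j<i$ or $j>m$. The vector $\mathbf y$ is $\mathcal F_i$-measurable, and so is the whole run before index $i$ enters the support.

We may therefore condition on $\mathcal F_i$, apply the Gaussian tail bound and (7), and take a union bound over $n,i,\ell$. Except with probability $1/m^2$, the following estimates hold for all $n$, with $i=i(n)$ and $i\le\ell\le m$:

$$|\langle\boldsymbol\xi_{i,\ell},\hat{\mathbf r}^n\rangle|,\ |\langle\boldsymbol\xi_{i,\ell},\hat{\mathbf w}^n\rangle|\le4\sqrt{\ln m}=o(\tau),$$

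$$\operatorname{dist}(\boldsymbol\xi_{i,i},V_n)^2=(1+o(1))m,\qquad\|\mathbf f_i\|_2^2=(1+o(1))m\eta_i^2.$$

The estimate involving $\mathbf w^n$ concerns $n\ge1$ only. All our assumptions hold together with probability at least $1-1/m$, and the rest of the proof is deterministic.

Since $\|p_i\mathbf f_i\|_2^2=(1+o(1))mq_i=o(m)$, we have $d_n^2=(1+o(1))m$ at signal steps as well as at $(a,b)$-steps. Moreover, $\mathbf y=\mathbf f_1/\sqrt m$ gives $\|\mathbf y\|_2=(1+o(1))\|\mathbf x\|_2$ and $\mu_0=(1+o(1))\tau>a$. Hence $j^1>m$, $x_{j^1}=0$, and $E_1>0$.

The vector $\mathbf y-\mathbf f_i/\sqrt m=\sum_{\ell<i}x_\ell\mathbf a_\ell$ is orthogonal to both $\mathbf r^n$ and $\mathbf w^n$. Therefore

$$\langle\mathbf f_i,\mathbf r^n\rangle=\sqrt m\,\|\mathbf r^n\|_2^2,\qquad\langle\mathbf f_i,\mathbf w^n\rangle=\sqrt m\,E_n,\tag{20}$$

and consequently

$$\langle\mathbf g_\ell,\hat{\mathbf r}^n\rangle=\frac{x_\ell}{x_i}\mu_n+o(\tau)\quad(i\le\ell\le m),\qquad\langle\mathbf g_i,\hat{\mathbf w}^n\rangle=\mu_n\frac{E_n}{P_n}+o(\tau).\tag{21}$$

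**The run is weak.** We show by induction that every signal step is immediately preceded by an $(a,b)$-step, and that

$$ae^{-h/2}\le\mu_n\le\mu_0,\qquad\alpha_n=a+o(\tau).\tag{22}$$

By (6), a step with $\alpha_n=a+o(\tau)$ multiplies the norm of the residual by

$$\exp\big(-(1-\varepsilon/2+o(1))^2h/2\big)\in(e^{-h/2},1).\tag{23}$$

An $(a,b)$-step has $\alpha_n=a+o(\tau)$ by definition. It starts from $\mu_n>a$ and leaves $i$ unchanged, so it preserves the bounds on $\mu_n$.

Now suppose that step $n-1$ is an $(a,b)$-step and step $n$ is a signal step. Then $ae^{-h/2}\le\mu_n\le a$, so (21) gives $\alpha_n=a+o(\tau)$. By (18) and (23),

$$\mu_{n+1}\ge\mu_{n-1}\exp\Big(\big[1-(1-\varepsilon/2)^2-o(1)\big]h\Big)>a,\qquad\mu_{n+1}\le ae^{3\omega}\le\mu_0.$$

The next step is thus an $(a,b)$-step, and the induction is complete. Step $1$ is also an $(a,b)$-step, because $\mu_1\ge e^{-h/2}\mu_0>a$.

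By (19), (21), and (22), all the numbers $|\langle\mathbf g_j,\hat{\mathbf r}^n\rangle|$ are at most $(1+o(1))\tau$, while $\alpha_n=(1-\varepsilon/2+o(1))\tau$. So the run is $(1-\varepsilon)$-weak.

**Signal steps are rare.** Let $\nu_n=i(n)-1$ be the number of signal steps before time $n$. If $i=i(n)\ge k$, then (18), (22), and (23) give

$$1\ge\frac{\mu_n}{\mu_0}=\frac{p_i}{p_1}\,\frac{\|\mathbf r^n\|_2}{\|\mathbf r^0\|_2}\ge\exp\Big(\frac{\omega(i-k)-nh}2\Big).$$

In all cases, we conclude that

$$\nu_n\le\frac1h+\frac nK.\tag{24}$$

**Growth of the error.** By (20) and the Cauchy–Schwarz inequality, $|E_n|\le(1+o(1))\eta_i\|\mathbf w^n\|_2$. Since $\|\mathbf r^n\|_2=\mu_n\eta_i/\sqrt{mq_i}$ and $mq_i\le2K\tau^2$, it follows from (22) that

$$|E_n|\le2\sqrt K\,P_n.\tag{25}$$

An $(a,b)$-step at a time $\ell\ge1$ satisfies $P_{\ell+1}=(1+o(1))P_\ell$ and

$$E_{\ell+1}\ge E_\ell+0.4\sqrt\varepsilon\,hP_\ell.$$

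If it is followed by a signal step, then (13) and (21) give

$$E_{\ell+2}=\Big(1-\frac{\alpha_{\ell+1}\mu_{\ell+1}}{d_{\ell+1}^2}\Big)E_{\ell+1}+o(h)P_{\ell+1},\qquad 0\le\frac{\alpha_{\ell+1}\mu_{\ell+1}}{d_{\ell+1}^2}\le h.$$

Provided that $E_\ell\ge0$, this implies

$$E_{\ell+2}\ge(1-h)\Big(E_\ell+\frac{\sqrt\varepsilon\,h}3P_\ell\Big).$$

In particular, all the $E_\ell$ are positive.

Fix $m/L\le n\le m/\sqrt L$. We group the steps $1,\dots,n-1$ into rounds, each made of one $(a,b)$-step possibly followed by one signal step. There are at least $(n-1)/2$ rounds. Put $F_\ell:=(1-h)^{-\nu_\ell}E_\ell$. By the previous estimates and (25), a round starting at time $\ell$ increases $F_\ell$ by at least

$$\frac{\sqrt\varepsilon\,h}3\max\Big\{P_\ell,\ \frac{F_\ell}{2\sqrt K}\Big\}.$$

The first $\lfloor1/(2h)\rfloor$ rounds start at times $\ell\le1/h$. At these times, (23) gives $P_\ell\ge\|\mathbf w^1\|_2\,e^{-1/2}\|\mathbf y\|_2\ge\|\mathbf x\|_2/2$. These rounds therefore raise $F_\ell$ above $\sqrt\varepsilon\,\|\mathbf x\|_2/13$. Each later round multiplies it by at least

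$$1+\frac h6\sqrt{\frac\varepsilon K}\ge\exp\Big(\frac h7\sqrt{\frac\varepsilon K}\Big).$$

Using (24) and $1-h\ge e^{-2h}$, we obtain

$$E_n\ge c\,\|\mathbf x\|_2\exp\Big(nh\Big[\frac1{14}\sqrt{\frac\varepsilon K}-\frac2K\Big]\Big)=c\,\|\mathbf x\|_2\exp\Big(\frac{\varepsilon\,nh}{1568}\Big).$$

Since $nh\ge1.9\,t_n$ and $\varepsilon\ge(1-\rho^2)/10$, the theorem holds with $c_0=10^{-4}$. $\square$

**Remark.** Theorems 2 and 4 concern the worst choices allowed by (1), which is the standard of guarantee used in (2). A particular weak selection rule may behave better. We do not know whether Theorem 4 holds without the hypothesis $N\ge m^\gamma$, and we do not claim that the iteration ranges in (5) and in Theorem 3 are the longest possible.

## References

[1] A. BLUMER, A. EHRENFEUCHT, D. HAUSSLER, AND M. K. WARMUTH, *Learnability and the Vapnik–Chervonenkis dimension*, Journal of the ACM 36(4), 929–965, 1989.

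[2] Z. CHEN AND J. J. DONGARRA, *Condition numbers of Gaussian random matrices*, SIAM Journal on Matrix Analysis and Applications 27(3), 603–620, 2005.

[3] A. COHEN, W. DAHMEN, AND R. DEVORE, *Compressed sensing and best $k$-term approximation*, Journal of the American Mathematical Society 22, 211–231, 2009.

[4] A. COHEN, W. DAHMEN, AND R. DEVORE, *Orthogonal Matching Pursuit under the Restricted Isometry Property*, arXiv:1506.04779.

[5] S. FOUCART, *Stability and robustness of Weak Orthogonal Matching Pursuits*, in Recent Advances in Harmonic Analysis and Applications, Springer, 395–405, 2013.

[6] S. FOUCART AND H. RAUHUT, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[7] N. HALKO, P. G. MARTINSSON, AND J. A. TROPP, *Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Review 53(2), 217–288, 2011.

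[8] D. HAUSSLER AND E. WELZL, *$\varepsilon$-nets and simplex range queries*, Discrete and Computational Geometry 2, 127–151, 1987.

[9] B. LAURENT AND P. MASSART, *Adaptive estimation of a quadratic functional by model selection*, Annals of Statistics 28(5), 1302–1338, 2000.

[10] V. MUTHUKUMAR, K. VODRAHALLI, V. SUBRAMANIAN, AND A. SAHAI, *Harmless interpolation of noisy data in regression*, arXiv:1903.09139.

[11] B. STANKEWITZ, *Early stopping for $L^2$-boosting in high-dimensional linear models*, arXiv:2210.07850.

[12] V. N. TEMLYAKOV, *On stability of Weak Greedy Algorithm in the presence of noise*, arXiv:2512.20750.

[13] J. A. TROPP AND A. C. GILBERT, *Signal recovery from random measurements via Orthogonal Matching Pursuit*, IEEE Transactions on Information Theory 53(12), 4655–4666, 2007.

[14] R. VENKATARAMANAN, T. SARKAR, AND S. TATIKONDA, *Lossy compression via sparse linear regression: computationally efficient encoding and decoding*, arXiv:1212.1707.

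[15] J. WANG AND B. SHIM, *Exact recovery of sparse signals via Orthogonal Matching Pursuit: how many iterations do we need?*, arXiv:1211.4293.

[16] P. WOJTASZCZYK, *Stability and instance optimality for Gaussian measurements in compressed sensing*, Foundations of Computational Mathematics 10, 1–13, 2010.

[17] Z. XU, *A remark about orthogonal matching pursuit algorithm*, Advances in Adaptive Data Analysis 4, 2012.

[18] T. ZHANG, *Sparse recovery with Orthogonal Matching Pursuit under RIP*, IEEE Transactions on Information Theory 57(9), 6215–6221, 2011.
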